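# A SHORT PROOF OF SECOND-ORDER MINIMAXITY IN $\mathbf L_2$-ESTIMATION OF THE DERIVATIVE OF ORDER $-\frac12$ OVER ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golubev and Enikeeva studied estimation of the derivative of order $-\frac12$ in Gaussian white noise under squared $\mathbf L_2$-loss. They showed that Pinsker's linear filter is second-order minimax over ellipsoids satisfying three regularity conditions. We give a short proof of this theorem that uses only the means and variances of two Gaussian quadratic forms. The three conditions are replaced by a weaker compactness assumption, and the multipliers defining the derivative need only have summable fourth powers.

**Key words.** fractional derivative, second-order minimax risk, Pinsker filter, Gaussian prior

## 1. Introduction

Let a periodic function $f$ with zero mean be observed in white noise of a small level $\varepsilon$:

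$$dx(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1].$$

We wish to recover the fractional derivative $f^{(-1/2)}$ in $\mathbf L_2(0,1)$, knowing that the Fourier coefficients of $f$ lie in an ellipsoid. Passing from $f$ to $f^{(-1/2)}$ multiplies the $k$th coefficient by $(2\pi ik)^{-1/2}$. Thus we have to estimate a sequence of Gaussian means under a quadratic loss with weights of order $1/k$. This is the white noise counterpart of Wicksell's problem of recovering the distribution of sphere radii from a plane section (see [3], [4]).

Over a Sobolev ball the minimax risk has order $\varepsilon^2\log(1/\varepsilon)$. Many estimates attain its leading term, so one needs the risk up to $o(\varepsilon^2)$ to choose among them. The main theorem of Golubev and Enikeeva [3, Theorem 1] states that, under regularity conditions on the ellipsoid, the linear filter of Pinsker [7] is minimax with this accuracy. It is this theorem that we prove here. Estimation at a fixed point, also studied in [3], is a separate problem and is not considered.

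The difficulty lies in the lower bound. The classical method [7] uses a Gaussian prior whose variances are somewhat smaller than the least favorable ones; see [5, Chap. 5] and [9, Chap. 3] for expositions. Belitser and Levit [2] studied second-order terms by means of the van Trees inequality. Nonasymptotic forms of Pinsker's argument are given by Juditsky and Nemirovski [6, Lemma 2.1] and, for unweighted loss, by Allard [1, Theorem 5].

A Gaussian prior is not supported by the ellipsoid, and one must pay for the event that the parameter falls outside. In [1], [3], and [6] the price depends on the diameter of the parameter set, which does not decrease with $\varepsilon$. The event must then be extremely rare. In [3] its probability has to be $o(\varepsilon^4)$. This calls for an exponential inequality and a balancing of logarithmic factors, and the two technical conditions of [3] serve these two steps.

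We instead apply the Cauchy–Schwarz inequality to the *centered* loss, *conditionally on the observations*. The price is then governed by the posterior standard deviation of the loss. For the Bayes estimate this is $O(\varepsilon^2)$, with no logarithm, because $\sum k^{-2}<\infty$. Any other estimate has a larger variance of the loss, but the increase in the mean makes up for it. It is therefore enough that the probability of leaving the ellipsoid tend to zero, however slowly. No exponential inequality, information inequality, or saddle point theorem is needed, and the passage to the limit is by dominated convergence.

The filter, the upper bound, and the shrunken prior are Pinsker's. Conditioning such a prior on the ellipsoid and using a Chebyshev-type bound is familiar from the first-order theory [5]. A related idea, that the loss in Pinsker's problem is asymptotically nonrandom, appears in Tsybakov's work on general loss functions [8]. Our contribution is the additive bound of Lemma 2, which we have not met in the literature, and its use at the second order.

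## 2. Statement of the problem and main results

As in [3], we work with the observations

$$X_k=\theta_k+\varepsilon\xi_k,\qquad k=1,2,\dots,$$

where the $\xi_k$ are independent standard Gaussian variables and

$$\theta\in\Theta=\Big\{\theta\colon\ \sum_{k=1}^\infty a_k^2\theta_k^2\le1\Big\}.$$

The real sequences $a_k$ and $s_k$ are known and do not depend on $\varepsilon$. The object to be estimated is $v(\theta)=(s_1\theta_1,s_2\theta_2,\dots)$. The maximal risk of an estimate $\widehat v$ and the minimax risk are

$$R^\varepsilon(\widehat v,\Theta)=\sup_{\theta\in\Theta}\mathbf E_\theta\sum_{k=1}^\infty\big(s_k\theta_k-\widehat v_k(X)\big)^2,\qquad r^\varepsilon(\Theta)=\inf_{\widehat v}R^\varepsilon(\widehat v,\Theta),$$

the infimum being taken over all measurable estimates.

Our assumption on the ellipsoid is one of compactness and nondegeneracy:

$$a_k\ne0\ \text{ for all large }k,\qquad \lim_{k\to\infty}\frac{s_k}{a_k}=0,\qquad a_ks_k\ne0\ \text{ for some }k. \tag{2.1}$$

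Define $\mu>0$ by Pinsker's equation, which is equation (2.7) of [3]:

$$\sum_{k=1}^\infty|a_k|\Big(\frac{|s_k|}{\mu}-|a_k|\Big)_+=\varepsilon^{-2}. \tag{2.2}$$

By (2.1), the left-hand side is a locally finite sum, continuous in $\mu>0$. It decreases from $\infty$ to $0$, strictly as long as it is positive. Hence the root exists, is unique, and tends to zero as $\varepsilon\to0$.

The set $K=\{k\colon |s_k|>\mu|a_k|\}$ is finite. Put $h_k=1-\mu|a_k|/|s_k|$ for $k\in K$ and $h_k=0$ otherwise, and let

$$\widetilde v_k=h_ks_kX_k,\qquad \rho^\varepsilon=\varepsilon^2\sum_{k=1}^\infty s_k^2h_k=\varepsilon^2\sum_{k=1}^\infty|s_k|\big(|s_k|-\mu|a_k|\big)_+ .$$

**Theorem 1.** *Suppose that (2.1) holds and $\sum_k s_k^4<\infty$. Then the linear estimate $\widetilde v$ is second-order minimax: as $\varepsilon\to0$,*

$$r^\varepsilon(\Theta)=R^\varepsilon(\widetilde v,\Theta)+o(\varepsilon^2)=\rho^\varepsilon+o(\varepsilon^2).$$

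Let us check that this contains Theorem 1 of [3]. There it is assumed that $ks_k^2\to1$, that $|a_ks_k|$ is nondecreasing, and that the root of (2.2) satisfies two limit conditions, numbered (2.5) and (2.6) in that paper. The first assumption gives $\sum s_k^4<\infty$. Since (2.2) has a root, $a_ks_k$ is not identically zero, so by monotonicity $|a_ks_k|\ge c>0$ for all large $k$. Then $|s_k/a_k|\le s_k^2/c\to0$, and (2.1) holds. The two limit conditions are not needed.

We shall obtain Theorem 1 from an inequality valid at every noise level. Set

$$q_k=s_k^2h_k(1-h_k),\qquad S=\Big(\sum_k s_k^4h_k^2\Big)^{1/2},\qquad Q=\Big(\sum_k q_k^2\Big)^{1/2}.$$

**Theorem 2.** *If (2.1) holds, then for every $\varepsilon>0$*

$$\rho^\varepsilon-3\varepsilon^2\sqrt{SQ}\ \le\ r^\varepsilon(\Theta)\ \le\ R^\varepsilon(\widetilde v,\Theta)\ \le\ \rho^\varepsilon .$$

## 3. Estimation of the derivative on an interval

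By the definition of $h_k$, we have $|s_k|(1-h_k)\le\mu|a_k|$ for all $k$, with equality on $K$. In particular, (2.2) can be written as

$$\varepsilon^2\sum_k q_k=\mu^2. \tag{3.1}$$

It follows that $Q>0$. Clearly, $Q\le S$.

### 3.1. An upper bound

This is the usual bias–variance computation.

**Lemma 1.** *Under (2.1), $R^\varepsilon(\widetilde v,\Theta)\le\rho^\varepsilon$.*

*Proof.* The risk of $\widetilde v$ at a point $\theta\in\Theta$ equals

$$\sum_k s_k^2(1-h_k)^2\theta_k^2+\varepsilon^2\sum_k s_k^2h_k^2\le\mu^2+\varepsilon^2\sum_k s_k^2h_k^2 .$$

By (3.1), the right-hand side is $\rho^\varepsilon$. $\square$

### 3.2. A lower bound

Let $T$ be a square integrable random variable and $A$ an event of probability $p$. The Cauchy–Schwarz inequality for the covariance of $T$ and $\mathbf 1_A$ reads

$$\big|\mathbf E\,\mathbf 1_A(T-\mathbf ET)\big|\le\sqrt{p(1-p)\operatorname{Var}T}. \tag{3.2}$$

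We use it twice: first for the loss, and then for the quadratic form that defines $\Theta$.

**Lemma 2.** *Let $\theta_k\sim\mathcal N(0,\sigma_k^2)$ for $k$ in a finite set $K$, independently of each other and of the noise, and let $\theta_k=0$ for $k\notin K$. Denote by*

$$\tau_k=\frac{s_k^2\varepsilon^2\sigma_k^2}{\varepsilon^2+\sigma_k^2},\qquad k\in K,$$

*the posterior variance of $s_k\theta_k$. Then for every positive $\lambda\ge\max_k\tau_k$*

$$r^\varepsilon(\Theta)\ge\sum_{k\in K}\tau_k-\frac1{2\lambda}\sum_{k\in K}\tau_k^2-\lambda\,\frac{\mathbf P\{\theta\notin\Theta\}}{\mathbf P\{\theta\in\Theta\}} .$$

*Proof.* All sums below are over $K$. The event $A=\{\theta\in\Theta\}$ has positive probability, since $K$ is finite. Take any estimate $\widehat v$ and put $T=\sum(s_k\theta_k-\widehat v_k(X))^2$. Given $X$, the differences $s_k\theta_k-\widehat v_k(X)$ are independent Gaussian variables with variances $\tau_k$ and some means $d_k=d_k(X)$. Therefore the conditional mean and variance of $T$ are

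$$m=\sum(\tau_k+d_k^2),\qquad V=\sum(2\tau_k^2+4\tau_kd_k^2).$$

Let $p=\mathbf P(A\mid X)$. Apply (3.2) to the conditional law, and then use $\sqrt{xy}\le x/(4\lambda)+\lambda y$:

$$\begin{aligned}
\mathbf E(\mathbf 1_AT\mid X)&\ge pm-\sqrt{pV(1-p)}\ \ge\ p\Big(m-\frac V{4\lambda}\Big)-\lambda(1-p)\\
&\ge p\Big(\sum\tau_k-\frac1{2\lambda}\sum\tau_k^2\Big)-\lambda(1-p).
\end{aligned}$$

In the last step we dropped $p\sum d_k^2(1-\tau_k/\lambda)\ge0$, the only term that depends on the estimate. Now take expectations, note that $\mathbf Ep=\mathbf P(A)$ and $\mathbf E\,\mathbf 1_AT\le\mathbf P(A)\,R^\varepsilon(\widehat v,\Theta)$, and divide by $\mathbf P(A)$. $\square$

It remains to insert Pinsker's prior.

**Lemma 3.** *Under (2.1), $r^\varepsilon(\Theta)\ge\rho^\varepsilon-3\varepsilon^2\sqrt{SQ}$.*

*Proof.* Suppose first that $a_k\ne0$ on $K$, so that $h_k<1$. Define $\delta>0$ by $\delta\mu^2=2\varepsilon^2\sqrt{SQ}$, and take

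$$\sigma_k^2=\frac{\varepsilon^2}{1+\delta}\cdot\frac{h_k}{1-h_k},\qquad\text{so that}\qquad\tau_k=\frac{\varepsilon^2s_k^2h_k}{1+\delta(1-h_k)},\qquad k\in K.$$

Since $1-x\le(1+x)^{-1}\le1$ for all $x\ge0$, relation (3.1) gives

$$\sum\tau_k\ge\rho^\varepsilon-\delta\mu^2,\qquad\sum\tau_k^2\le\varepsilon^4S^2. \tag{3.3}$$

Next, the variable

$$U=(1+\delta)\,\mu^2\sum_{k\in K}a_k^2\theta_k^2=\varepsilon^2\sum_{k\in K}q_k\,\frac{\theta_k^2}{\sigma_k^2}$$

has mean $\mu^2$ and variance $2\varepsilon^4Q^2$. The event $\{\theta\notin\Theta\}$ coincides with $\{U-\mathbf EU>\delta\mu^2\}$. If $\alpha$ is its probability, then (3.2) yields $\alpha\delta\mu^2\le\varepsilon^2Q\sqrt{2\alpha(1-\alpha)}$, whence Cantelli's bound

$$\frac{\alpha}{1-\alpha}\le\frac{2\varepsilon^4Q^2}{(\delta\mu^2)^2}=\frac Q{2S}. \tag{3.4}$$

Choose $\lambda=\varepsilon^2S\sqrt{S/Q}$. Then $\lambda\ge\varepsilon^2S\ge\max_k\tau_k$, and Lemma 2 together with (3.3) and (3.4) gives

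$$\rho^\varepsilon-r^\varepsilon(\Theta)\le\delta\mu^2+\frac{\varepsilon^4S^2}{2\lambda}+\frac{\lambda Q}{2S}=\Big(2+\frac12+\frac12\Big)\varepsilon^2\sqrt{SQ}.$$

If $a_k=0$ for some $k\in K$, then $h_k=1$, $q_k=0$, and $\theta_k$ affects neither $U$ nor the event $\{\theta\in\Theta\}$. For such $k$ let $\sigma_k\to\infty$ in Lemma 2. Then $\tau_k\uparrow\varepsilon^2s_k^2$, which agrees with the above formula for $\tau_k$, and the same bound follows. $\square$

Lemmas 1 and 3 together prove Theorem 2.

*Proof of Theorem 1.* Let $\varepsilon\to0$. Since $\mu\to0$, we have $h_k\to1$ whenever $s_k\ne0$. Thus $q_k\to0$ for each $k$. Since $q_k^2\le s_k^4$, dominated convergence gives $Q\to0$, while $S^2\le\sum s_k^4$ stays bounded. Hence $\sqrt{SQ}\to0$, and Theorem 2 gives the result. $\square$

*Remark.* Theorem 2 also applies when $s_k\equiv1$ and $|a_k|\to\infty$. In that case $SQ\le S^2\le\rho^\varepsilon/\varepsilon^2$, so

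$$\rho^\varepsilon-3\varepsilon\sqrt{\rho^\varepsilon}\le r^\varepsilon(\Theta)\le\rho^\varepsilon .$$

As $\rho^\varepsilon/\varepsilon^2=\sum h_k\to\infty$, we recover Pinsker's relation $r^\varepsilon(\Theta)\sim\rho^\varepsilon$ for white noise.

### 3.3. The minimax risk over the Sobolev class

Let $s_k=k^{-1/2}$ and $a_k=(\pi k)^\beta/\sqrt P$. The expansion of the risk was obtained in [3] for $\beta>\frac12$. Theorem 1 allows any $\beta>0$.

Write $b=\beta+\frac12$ and define a real number $N$ by $N^{-b}=\mu\pi^\beta/\sqrt P$. Then $h_k=(1-(k/N)^b)_+$, and $N\to\infty$ as $\varepsilon\to0$. For every $c>0$ we have $\sum_{k<N}k^{-1}(k/N)^c\to1/c$. Consequently, (3.1) gives

$$\frac{\mu^2}{\varepsilon^2}\to\frac1b-\frac1{2b}=\frac1{2\beta+1},\qquad\text{that is,}\qquad N^{2\beta+1}\sim\frac{(2\beta+1)P}{\pi^{2\beta}\varepsilon^2}.$$

In the same way, with $\gamma$ denoting Euler's constant,

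$$\frac{\rho^\varepsilon}{\varepsilon^2}=\sum_{k<N}\frac1k-\sum_{k<N}\frac1k\Big(\frac kN\Big)^b=\log N+\gamma-\frac1b+o(1).$$

Theorem 1 now yields

$$r^\varepsilon(\Theta)=\frac{\varepsilon^2}{2\beta+1}\log\frac{(2\beta+1)P}{\pi^{2\beta}\varepsilon^2}+\varepsilon^2\Big(\gamma-\frac2{2\beta+1}\Big)+o(\varepsilon^2).$$

## REFERENCES

[1] T. Allard, *Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem*, preprint, arXiv:2510.22441, 2025.

[2] E. N. Belitser and B. Y. Levit, *On minimax filtering over ellipsoids*, Math. Methods Statist., 4 (1995), pp. 259–273.

[3] G. K. Golubev and F. N. Enikeeva, *On the minimax estimation problem of a fractional derivative*, Theory Probab. Appl., 46 (2002), pp. 619–635.

[4] G. K. Golubev and F. N. Enikeeva, *Asymptotically efficient smoothing in the Wicksell problem under squared losses*, Problems Inform. Transmission, 37 (2001), pp. 24–45.

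[5] I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, book manuscript, Stanford University.

[6] A. Juditsky and A. Nemirovski, *Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss*, Ann. Statist., 46 (2018), pp. 1603–1629; arXiv:1602.01355.

[7] M. S. Pinsker, *Optimal filtration of square-integrable signals in Gaussian noise*, Problems Inform. Transmission, 16 (1980), pp. 120–133.

[8] A. B. Tsybakov, *Asymptotically efficient signal estimation in $L_2$ under general loss functions*, Problems Inform. Transmission, 33 (1997), pp. 78–88.

[9] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
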